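# Programmatic Strategy Synthesis in One Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batz, Biskup, Katoen, and Winkler resolve the nondeterminism in a probabilistic program by strengthening its guards, guided by loop invariants. Their main theorem says that every program obtained in this way keeps the bound certified for the original one, provided the verification conditions are sound and preserved by the transformation. Its proof rests on three auxiliary results, each with its own structural induction. We prove the full theorem, for upper and lower bounds at once, by one short induction that uses none of these results. The only background is monotonicity of weakest preexpectations and Park induction.

## 1 Introduction

A *nondeterministic probabilistic program* leaves some decisions to chance and others to an agent. Suppose, for instance, that an agent must finish a task while keeping its cost $x$ low. It may make an attempt, which succeeds with probability $1/2$ and otherwise costs $y$. Or it may pay $z$ to have the task done:

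$$
\begin{aligned}
&\mathtt{while}\ c\neq 0\to\{\\
&\qquad \mathtt{if}\ \mathsf{true}\to\{\,\{c:=0\}\,[1/2]\,\{x:=x+y\}\,\}\\
&\qquad \square\ \ \mathsf{true}\to\{\,x:=x+z;\ c:=0\,\}\\
&\}\ \langle\, x+[c\neq 0]\cdot\min(y,z)\,\rangle
\end{aligned}
$$

The invariant in angle brackets bounds the minimal expected final cost from above. The method of Batz et al. [2] turns this invariant into a strategy: inside the loop, the two guards become $y\le z$ and $z\le y$. Their main theorem [2, Theorem 6.5] justifies the method in general:

> *If a program satisfies verification conditions that are sound and preserved by the transformation, then the certified bound holds however the remaining choices of the transformed program are resolved.*

***Contributions.***

- **A direct proof.** We prove this theorem by a single induction (Theorem 5.3). The three auxiliary inductions of the original proof [2, Lemma 4.3, Theorems 6.2 and 6.3] are not needed. Neither are their case distinctions on which guards hold and on which branch has the better value.
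- **Two by-products.** Changing only the loop case reproves the optimality theorem [2, Theorem 6.3] and the correctness of synthesis from demonic superinvariants (Section 5.1).

***Limitations and Assumptions.*** The framework and the results are those of [2]; our contribution is the proof. We keep the original hypotheses and add none. Loops may be nested, expectations may be infinite, and the resulting program may still be nondeterministic. As in [2], invariants must be supplied.

***Paper Structure.*** Sections 2 and 3 recall the setting. Section 4 explains the idea, and Section 5 contains the proof. Section 6 discusses related work, and Section 7 concludes.

## 2 Nondeterministic Probabilistic Programs

A *state* $\sigma$ assigns nonnegative rationals to countably many variables, only finitely many of them nonzero. An *expectation* is a map from states to $[0,\infty]$. Expectations form a complete lattice $(\mathbb E,\sqsubseteq)$ under the pointwise order. Arithmetic is pointwise, with $0\cdot\infty=0$, and $[\varphi]$ is the indicator function of a predicate $\varphi$.

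Programs of $\mathsf{pGCL}$ are generated by

$$
\begin{aligned}
C ::={}& \mathtt{skip}\ \mid\ x:=E\ \mid\ C;C\ \mid\ \{C\}\,[p]\,\{C\}\\
&\mid\ \mathtt{if}\ \varphi_1\to\{C\}\ \square\ \varphi_2\to\{C\}\ \mid\ \mathtt{while}\ \varphi\to\{C\}\,\langle I\rangle .
\end{aligned}
$$

Here $E$ maps states to values, $p$ maps states to $[0,1]$, and $I\in\mathbb E$ is an invariant annotation. Branch $i$ of a guarded choice is *enabled* at $\sigma$ if $\sigma\models\varphi_i$. Every state must enable at least one branch.

**Definition 2.1.** We say that $C'$ *implements* $C$, written $C'\multimap C$, if $C'$ arises by replacing the guards $\varphi_1,\varphi_2$ of each guarded choice in $C$ by predicates $\varphi_1'\models\varphi_1$ and $\varphi_2'\models\varphi_2$ whose disjunction is valid. Everything else, including the invariants, stays the same. △

In [2, Definition 4.1], $\multimap$ is presented as the least partial order closed under one rule for each composite construct. This is the same relation: ours is a partial order closed under those rules, and the rules build each of its pairs from identical atomic programs.

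## 3 Weakest Preexpectations and Verification Conditions

### 3.1 Demonic and Angelic Preexpectations

Fix a transformer $\mathcal T$, either the demonic $\mathsf{dwp}$ or the angelic $\mathsf{awp}$. To treat both together, we use the following notation.

| $\mathcal T$ | $a\trianglelefteq b$ ("$a$ is at least as good as $b$") | $\operatorname{best}$ |
|---|---|---|
| $\mathsf{dwp}$ | $a\le b$ | $\min$ |
| $\mathsf{awp}$ | $a\ge b$ | $\max$ |

On expectations, $\trianglelefteq$ is taken pointwise, so it is $\sqsubseteq$ or $\sqsupseteq$. The *weakest preexpectation* $\mathcal T[C](f)$ of $f\in\mathbb E$ is defined as follows.

| $C$ | $\mathcal T[C](f)$ |
|---|---|
| $\mathtt{skip}$ | $f$ |
| $x:=E$ | $\sigma\mapsto f(\sigma[x\mapsto E(\sigma)])$ |
| $C_1;C_2$ | $\mathcal T[C_1](\mathcal T[C_2](f))$ |
| $\{C_1\}\,[p]\,\{C_2\}$ | $p\cdot\mathcal T[C_1](f)+(1-p)\cdot\mathcal T[C_2](f)$ |
| $\mathtt{if}\ \varphi_1\to\{C_1\}\ \square\ \varphi_2\to\{C_2\}$ | $\sigma\mapsto\operatorname{best}\{\mathcal T[C_i](f)(\sigma):\sigma\models\varphi_i\}$ |
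| $\mathtt{while}\ \varphi\to\{B\}\,\langle I\rangle$ | $\operatorname{lfp}w.\ [\neg\varphi]\cdot f+[\varphi]\cdot\mathcal T[B](w)$ |

The least fixpoint refers to $\sqsubseteq$ for both transformers. The *auxiliary transformer* $\mathcal T^*$ has the same clauses, except that on a loop it returns the annotation $I$.

We use two standard facts, on which [2] relies as well.

- **Park induction** [9, 12]. A monotone map $\Phi\colon\mathbb E\to\mathbb E$ has a least fixpoint, and $\Phi(w)\sqsubseteq w$ implies $\operatorname{lfp}\Phi\sqsubseteq w$.
- **Monotonicity** (cf. [7]). The maps $\mathcal T[C]$ and $\mathcal T^*[C]$ are monotone for $\sqsubseteq$, and hence for $\trianglelefteq$.

Monotonicity is already needed for the fixpoints in the table to exist. It holds because every clause preserves it. For the fixpoint clause, this follows by applying Park induction to the fixpoint belonging to the larger postexpectation.

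### 3.2 Verification Conditions

A *provider* $\mathfrak C$ assigns a truth value $\mathfrak C(C,f)$ to each loop $C$ and each $f\in\mathbb E$. It induces a *verification condition* for every program.

| $C$ | $\mathsf{vc}[C](f)$ |
|---|---|
| $\mathtt{skip}$ or $x:=E$ | $\mathsf{true}$ |
| $C_1;C_2$ | $\mathsf{vc}[C_1](\mathcal T^*[C_2](f))\wedge\mathsf{vc}[C_2](f)$ |
| either kind of choice between $C_1$ and $C_2$ | $\mathsf{vc}[C_1](f)\wedge\mathsf{vc}[C_2](f)$ |
| $\mathtt{while}\ \varphi\to\{B\}\,\langle I\rangle$ | $\mathfrak C(C,f)\wedge\mathsf{vc}[B](I)$ |

**Definition 3.1.** The provider $\mathfrak C$ is *sound* if, for all $C$ and $f$, the condition $\mathsf{vc}[C](f)$ implies $\mathcal T[C](f)\trianglelefteq\mathcal T^*[C](f)$. △

In the terminology of [2], such a provider *yields upper bounds* for $\mathsf{dwp}$, or *yields lower bounds* for $\mathsf{awp}$.

## 4 A Bird's Eye View

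Let $C'$ implement the transformed version of $C$. The original proof establishes

$$
\mathcal T[C](f)\ \trianglelefteq\ \mathcal T[C'](f)\ \trianglelefteq\ \mathcal T^*[C'](f)\ =\ \mathcal T^*[C](f)
$$

one link at a time. The first link takes two inductions. The second applies soundness to the whole of $C'$. This introduces the term $\mathcal T^*[C'](f)$, and a third induction is needed to remove it. Two observations shorten this route.

***Apply soundness only at loops.*** For a loop, $\mathcal T^*[C'](f)$ and $\mathcal T^*[C](f)$ are the same annotation, so there is nothing to remove. For every other construct, we compare the actual value $\mathcal T[C']$ directly with the certified value $\mathcal T^*[C]$.

***Follow the branch that $C'$ takes.*** At a guarded choice, this branch is available to $C$, so $C$ does at least as well as $C'$. It also attains the certified value, because the transformation keeps only such branches. One branch therefore witnesses both inequalities.

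To pass through a sequence $C_1;C_2$, we allow some slack. The program $C_1$ is transformed with respect to the value certified for $C_2$, but the implementation of $C_2$ may do better. We therefore transform with respect to $f$ and evaluate at an arbitrary $g\trianglelefteq f$.

## 5 Correctness of Determinizations

**Definition 5.1** ([2, Definition 6.1]). The program $\mathsf{trans}(C,f)$ is defined as follows.

| $C$ | $\mathsf{trans}(C,f)$ |
|---|---|
| $\mathtt{skip}$ or $x:=E$ | $C$ |
| $C_1;C_2$ | $\mathsf{trans}(C_1,\mathcal T^*[C_2](f));\ \mathsf{trans}(C_2,f)$ |
| $\{C_1\}\,[p]\,\{C_2\}$ | $\{\mathsf{trans}(C_1,f)\}\,[p]\,\{\mathsf{trans}(C_2,f)\}$ |
| $\mathtt{if}\ \varphi_1\to\{C_1\}\ \square\ \varphi_2\to\{C_2\}$ | $\mathtt{if}\ \psi_1\to\{\mathsf{trans}(C_1,f)\}\ \square\ \psi_2\to\{\mathsf{trans}(C_2,f)\}$ |
| $\mathtt{while}\ \varphi\to\{B\}\,\langle I\rangle$ | $\mathtt{while}\ \varphi\to\{\mathsf{trans}(B,I)\}\,\langle I\rangle$ |

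For $\{i,j\}=\{1,2\}$, the new guards are

$$
\psi_i\ =\ \varphi_i\wedge\big(\varphi_j\Rightarrow\mathcal T^*[C_i](f)\trianglelefteq\mathcal T^*[C_j](f)\big),
$$

where the comparison is evaluated in the current state. △

Thus $\psi_i$ says that $i$ is a best enabled branch of the guarded choice $C$:

$$
\sigma\models\psi_i\quad\text{iff}\quad\sigma\models\varphi_i\ \text{ and }\ \mathcal T^*[C_i](f)(\sigma)=\mathcal T^*[C](f)(\sigma).\tag{1}
$$

Such a branch always exists, so the new guarded choice is well formed. In [2], $\mathsf{trans}$ is called $\mathsf{dtrans}$ for $\mathcal T=\mathsf{dwp}$ and $\mathsf{atrans}$ for $\mathcal T=\mathsf{awp}$.

**Definition 5.2.** The provider $\mathfrak C$ is *preserved* if, for all $C,C'$ and $f$, the conditions $\mathsf{vc}[C](f)$ and $C'\multimap\mathsf{trans}(C,f)$ together imply $\mathsf{vc}[C'](f)$. △

**Theorem 5.3** ([2, Theorem 6.5]). *Let $\mathcal T\in\{\mathsf{dwp},\mathsf{awp}\}$, and let $\mathfrak C$ be sound and preserved. For all $C,C'\in\mathsf{pGCL}$ and $f\in\mathbb E$ with $\mathsf{vc}[C](f)$ and $C'\multimap\mathsf{trans}(C,f)$,*

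$$
\mathcal T[C](f)\ \trianglelefteq\ \mathcal T[C'](f)\ \trianglelefteq\ \mathcal T^*[C](f).
$$

*Proof.* We show by induction on $C$ that, for all $f$ and $C'$ as in the statement and all $g\trianglelefteq f$,

$$
\mathcal T[C](g)\ \trianglelefteq\ \mathcal T[C'](g)\ \trianglelefteq\ \mathcal T^*[C](f).\tag{$\ast$}
$$

The theorem is the case $g=f$.

The programs $C$ and $C'$ have the same outermost construct, and we mark the components of $C'$ by primes. The definitions of $\mathsf{vc}$ and $\mathsf{trans}$ pass the same postexpectation to each immediate subprogram. Hence the induction hypothesis (I.H.) applies to that subprogram with that postexpectation.

*Skip and assignment.* Here $C'=C$ and $\mathcal T[C]=\mathcal T^*[C]$, so $(\ast)$ holds by monotonicity.

*Probabilistic choice.* Multiply the chains $(\ast)$ for $C_1$ and $C_2$ by $p$ and $1-p$, respectively, and add them.

*Sequential composition.* Put $g_1=\mathcal T[C_2'](g)$ and $f_1=\mathcal T^*[C_2](f)$. The I.H. for $C_2$ reads $\mathcal T[C_2](g)\trianglelefteq g_1\trianglelefteq f_1$. Monotonicity and the I.H. for $C_1$ give

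$$
\mathcal T[C](g)\ \trianglelefteq\ \mathcal T[C_1](g_1)\ \trianglelefteq\ \underbrace{\mathcal T[C_1'](g_1)}_{=\ \mathcal T[C'](g)}\ \trianglelefteq\ \mathcal T^*[C_1](f_1)\ =\ \mathcal T^*[C](f).
$$

*Guarded choice.* Fix a state $\sigma$. Choose a branch $i$ that is enabled in $C'$ at $\sigma$ and attains $\mathcal T[C'](g)(\sigma)$. Since $\varphi_i'\models\psi_i$, equivalence (1) shows that $i$ is enabled in $C$ and attains $\mathcal T^*[C](f)(\sigma)$. With the I.H. for $C_i$, we obtain at $\sigma$

$$
\mathcal T[C](g)\ \trianglelefteq\ \mathcal T[C_i](g)\ \trianglelefteq\ \underbrace{\mathcal T[C_i'](g)}_{=\ \mathcal T[C'](g)}\ \trianglelefteq\ \mathcal T^*[C_i](f)\ =\ \mathcal T^*[C](f).
$$

*Loop.* Let $C=\mathtt{while}\ \varphi\to\{B\}\,\langle I\rangle$. Then $u=\mathcal T[C](g)$ and $v=\mathcal T[C'](g)$ are the least fixpoints of

$$
\Phi(w)=[\neg\varphi]\cdot g+[\varphi]\cdot\mathcal T[B](w)\quad\text{and}\quad\Phi'(w)=[\neg\varphi]\cdot g+[\varphi]\cdot\mathcal T[B'](w),
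$$

and we must show $u\trianglelefteq v\trianglelefteq I$. By preservation, both loops satisfy their verification conditions for $f$. Both are annotated with $I$, so monotonicity and soundness give

$$
u\trianglelefteq I\quad\text{and}\quad v\trianglelefteq I.\tag{2}
$$

We may therefore apply the I.H. for $B$ at $u$ and at $v$. Its first inequality yields

$$
\Phi(v)\trianglelefteq\Phi'(v)=v\qquad\text{and}\qquad u=\Phi(u)\trianglelefteq\Phi'(u).
$$

For $\mathsf{dwp}$, the left relation is $\Phi(v)\sqsubseteq v$, so $u\sqsubseteq v$ by Park induction. For $\mathsf{awp}$, the right relation is $\Phi'(u)\sqsubseteq u$, so $v\sqsubseteq u$. In both cases, $u\trianglelefteq v$. ∎

### 5.1 Further Instances of the Argument

Batz et al. also use their optimality theorem to check that concrete providers are preserved. We did not need that theorem above, but the same argument supplies it.

**Corollary 5.4** ([2, Theorem 6.3]). *For $\mathcal T\in\{\mathsf{dwp},\mathsf{awp}\}$, if $C'\multimap\mathsf{trans}(C,f)$, then $\mathcal T^*[C'](f)=\mathcal T^*[C](f)$.*

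*Proof.* Replace $\mathcal T$ by $\mathcal T^*$ in $(\ast)$ and drop the premise $\mathsf{vc}[C](f)$. The loop case becomes $I\trianglelefteq I\trianglelefteq I$. The other cases are unchanged, since they use only (1), monotonicity, and clauses common to both transformers. For $g=f$, the two ends of the chain coincide. ∎

For the superinvariant provider of [2, Theorem 6.8], soundness and preservation need not be checked beforehand.

**Corollary 5.5.** *Let $\mathcal T=\mathsf{dwp}$, and let $\mathfrak C(\mathtt{while}\ \varphi\to\{B\}\,\langle I\rangle,f)$ hold exactly when*

$$
[\neg\varphi]\cdot f+[\varphi]\cdot\mathsf{dwp}^*[B](I)\ \sqsubseteq\ I.
$$

*If $\mathsf{vc}[C](f)$ and $C'\multimap\mathsf{trans}(C,f)$, then $\mathsf{dwp}[C](f)\sqsubseteq\mathsf{dwp}[C'](f)\sqsubseteq\mathsf{dwp}^*[C](f)$.*

*Proof.* In the induction for $(\ast)$, soundness and preservation served only to obtain (2). Instead, apply the I.H. for $B$ at $I$ to get

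$$
\mathsf{dwp}[B](I)\sqsubseteq\mathsf{dwp}[B'](I)\sqsubseteq\mathsf{dwp}^*[B](I).
$$

Since $g\sqsubseteq f$, the provider's condition gives $\Phi(I)\sqsubseteq\Phi'(I)\sqsubseteq I$. Now (2) follows by Park induction. ∎

**Example 5.6.** Take the loop from Section 1 with $f=x$, and write $m=\min(y,z)$. In states with $c\neq0$, the preexpectations of the invariant under the two branches are $x+(y+m)/2$ and $x+z$. Their minimum is $x+m$, so the condition of Corollary 5.5 holds. The first branch attains the minimum exactly when $y\le z$, and the second exactly when $z\le y$. However an implementation breaks the tie at $y=z$, the expected final cost is at most $x+[c\neq0]\cdot m$. △

## 6 Related Work

***Strategy Synthesis for Programs.*** The transformation and the results reproved here are due to Batz et al. [2]. Theirs is the only earlier proof of Theorem 5.3 known to us. Biskup's thesis [4] treats the same topic, but we have not compared its proofs with ours. Verscht et al. [13] extend the approach to several objectives, reducing synthesis to the single-objective method of [2] through weighted sums. Without probabilities, Mamouras [6] extracts strategies from Hoare-style derivations.

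***Strategy Synthesis in Markov Decision Processes.*** Choosing a best action with respect to a value function, and then comparing fixpoints, is a classical argument for minimizing total cost [10, 11]. Batz, Kaminski, Matheja, and Winkler [3] give a version that permits infinite rewards. Our guarded-choice case and Corollary 5.5 use this idea at the level of program syntax. For lower bounds, an invariant inequality alone does not suffice, and side conditions such as those of Hark et al. [5] are needed. As in [2], these belong to the provider.

***Program Refinement and Verification Conditions.*** The left inequality of $(\ast)$ expresses the familiar monotonicity of program constructs under refinement [1, 7]. The right one follows the usual pattern for proving a verification condition generator sound; see [8] for the probabilistic setting. Our step is to run that pattern on two programs, comparing the semantics of $C'$ with the annotations of $C$, and to carry the refinement inequality in the same chain.

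## 7 Conclusion

For sound and preserved verification conditions, the correctness of programmatic strategy synthesis can serve as its own induction hypothesis, once the postexpectation is allowed to improve from $f$ to any $g\trianglelefteq f$. The assumptions on the provider enter only at (2). The demonic and angelic arguments differ only in the final use of Park induction.

## References

[1] R.-J. Back and J. von Wright. *Refinement Calculus: A Systematic Introduction.* Springer, 1998.

[2] K. Batz, T. J. Biskup, J.-P. Katoen, and T. Winkler. Programmatic Strategy Synthesis: Resolving Nondeterminism in Probabilistic Programs. *Proc. ACM Program. Lang.* 8 (POPL), Article 93, 2024. Full version: arXiv:2311.06889.

[3] K. Batz, B. L. Kaminski, C. Matheja, and T. Winkler. J-P: MDP. FP. PP.: Characterizing Total Expected Rewards in Markov Decision Processes as Least Fixed Points with an Application to Operational Semantics of Probabilistic Programs. arXiv:2411.16564, 2024.

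[4] T. J. Biskup. *Invariant-Based Strategy Synthesis for Nondeterministic Probabilistic Programs.* Master's thesis, RWTH Aachen University, 2023.

[5] M. Hark, B. L. Kaminski, J. Giesl, and J.-P. Katoen. Aiming Low Is Harder: Induction for Lower Bounds in Probabilistic Program Verification. *Proc. ACM Program. Lang.* 4 (POPL), Article 37, 2020.

[6] K. Mamouras. Synthesis of Strategies Using the Hoare Logic of Angelic and Demonic Nondeterminism. *Log. Methods Comput. Sci.* 12(3), 2016.

[7] A. McIver and C. Morgan. *Abstraction, Refinement and Proof for Probabilistic Systems.* Springer, 2005.

[8] M. Navarro and F. Olmedo. Slicing of Probabilistic Programs Based on Specifications. *Sci. Comput. Program.* 220, 102822, 2022.

[9] D. Park. Fixpoint Induction and Proofs of Program Properties. *Machine Intelligence* 5, 1969.

[10] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, 1994.

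[11] R. E. Strauch. Negative Dynamic Programming. *Ann. Math. Statist.* 37(4), 871–890, 1966.

[12] A. Tarski. A Lattice-Theoretical Fixpoint Theorem and Its Applications. *Pacific J. Math.* 5(2), 285–309, 1955.

[13] L. Verscht, H. Mertens, K. Batz, S. Junges, B. L. Kaminski, and J.-P. Katoen. Multiobjective Preexpectation Reasoning for Probabilistic Programs. arXiv:2608.13268, 2026.
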